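# Learning Is Planning: The Computational Complexity of Imprecise Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear imprecise bandit, the expected outcome of each arm obeys linear equations with unknown coefficients, and an adversary controls everything else. Regret $\tilde O(\sqrt N)$ is known to be attainable, but polynomial-time algorithms are known only in special cases. We characterize what polynomial time can achieve. Under noisy feedback, a family of such bandits admits an efficient learner with regret exponent $\alpha$ if and only if a static max-min problem can be solved efficiently to a corresponding accuracy. Under exact feedback and a regularity condition, the same problem decides whether any exponent below $1$ is achievable. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every rational $\alpha\in(\frac12,1]$ is the optimal polynomial-time exponent of some family, although $\frac12$ is always attainable statistically. Our reduction uses a new algorithm that never needs to repeat an arm. It therefore also gives polynomial-time reinforcement learning with credal transition kernels, with regret that depends on the dimension of the hypothesis space and not on the numbers of states and actions.

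## 1 Notation

For a vector $z$, we write $|z|$, $|z|_1$ and $|z|_\infty$ for its $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. The Frobenius norm is $\|\cdot\|_F$, and $\Delta_n\subset\mathbb R^n$ is the probability simplex.

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. If $M\succ0$, then $\theta^\top M\theta\le\beta$ is equivalent to $\theta\theta^\top\preceq\beta M^{-1}$. Accordingly, we think of a matrix $P\succeq0$ as the ellipsoid $\{\theta:\theta\theta^\top\preceq P\}$.

$\mathrm{KL}$ and $\mathrm{TV}$ denote Kullback–Leibler divergence and total variation distance.

## 2 Background

### 2.1 Learning and Planning in Linear Bandits

*Planning* is the task of finding a good arm when no further data needs to be collected. For classical linear problems, planning is linear optimization over the arms, and an efficient planner gives an efficient learner with $\tilde O(\sqrt N)$ regret in $N$ rounds. This holds both for stochastic linear bandits [5] and for online linear optimization [9]. The computational study of these models thus reduces to offline optimization.

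### 2.2 Imprecise Bandits

Kosoy [10] introduced bandits in which a hypothesis assigns to each arm a *credal set*, that is, a closed convex set of outcome distributions. Nature sees the arm and then picks any member of its set. The agent competes with the reward it could guarantee if it knew the hypothesis. Such a hypothesis can be true without describing the environment completely.

For linear hypothesis classes, the IUCB algorithm of [10] has regret with leading term $\tilde O(RS^{-1}D_Z^2D_W^{5/6}\sqrt N)$. Here $D_Z$ is the dimension of the hypothesis space, $D_W$ is the number of constraints, and $R,S$ are condition numbers (recalled in Appendix E). For finitely many outcomes, Appel and Kosoy [2] improved this to $\tilde O(RS^{-1}D_Z\sqrt{D_WN})$. Neither work bounds the running time.

## 3 Motivation

We address two questions left open in [10]. When does an efficient algorithm with low regret exist? And can the theory be extended to reinforcement learning, with bounds in terms of dimension? Each question faces an obstacle that classical linear bandits do not have.

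**Example 3.1.** The agent plays an unknown matrix game $T$. It chooses a mixture $x$, the opponent answers with a mixture $w$, and the agent sees $w$ and the payoff $x^\top Tw$. If $T$ were known, the best arm would be given by a linear program. But an opponent who always answers $w=x$ reveals only the symmetric part of $T$. We will see that earning the value of the game against this opponent is NP-hard. So planning for a known hypothesis is not enough for learning.

**Example 3.2.** A clinic treats a new patient on each round. Some conditional probabilities of symptoms are linear in features of the patient and the treatment, and the others are unconstrained. IUCB locates nature's expected outcome by repeating an arm and averaging. That is impossible here, because the patient does not return. The same difficulty arises in a large MDP.

We identify a planning problem whose input is an *ellipsoid* of hypotheses, and prove that it is both sufficient and necessary for learning (Theorem 7.2). The accuracy to which it can be solved determines the regret exponent, and every rational exponent in $(\frac12,1]$ occurs (Theorem 7.3). Our reduction learns from single observations, which lets it handle reinforcement learning as well (Theorem 6.2).

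### Related Work

The closest work is by Kosoy and Pathak [11]. They give a polynomial-time learner with $\tilde O(\sqrt N)$ regret when arms and outcomes form Euclidean balls, the reward is linear, and the constraints are jointly affine in arm and outcome. They also show that several small generalizations of this family are NP-hard. The idea of scoring an arm by its worst reward plus a quadratic penalty is theirs, and our score extends it to arbitrary linear classes and norms. Like IUCB, their learner repeats arms in blocks. The case $\alpha=1$ of our Theorem 7.3 is a hardness result of the same kind as theirs. The cases $\alpha<1$ concern families that are efficiently learnable, but only at a slower rate.

The estimator of [2] forecasts the outcome by minimizing the reward plus a weighted sum of squared distances to the hypotheses. Our forecasts follow the same principle, with one matrix replacing the weights on an exponentially large cover. Our converse is an algorithmic form of the change-of-measure arguments used for decision-estimation coefficients [6, 2]. The log-determinant potential is standard for linear bandits [5, 1], where all increments are positive semidefinite. Our increments are indefinite. They resemble errors-in-variables corrections, which were used for bandits in [8], but require no information about the noise covariance.

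Learning against an unobserved opponent in tabular Markov games is studied in [14, 2, 12]. These works allow credal sets that are not affine, and their regret grows with the numbers of states and actions, so their results are incomparable with Theorem 6.2. The efficient algorithm of [15] uses linear features, but must observe the opponent's actions.

---

Section 4 defines the learning and planning problems, and Section 5 describes the algorithm. Section 6 bounds its regret. Section 7 gives the converse and the hierarchy of exponents. Section 8 constructs planners for concrete families, and Section 9 lists open problems. Proofs are collected in the appendices.

## 4 Setting

### 4.1 Linear Imprecise Bandits

A bandit consists of:

- a compact set of arms $\mathcal A$ and a compact convex set of outcomes $\mathcal D\subseteq[-1,1]^k$;
- a continuous reward $r:\mathcal A\times\mathcal D\to\mathbb R$, convex in the outcome, with range $C:=\max r-\min r$;
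- a set of hypotheses $\mathcal H\subset\mathbb R^d$;
- a continuous map $\Phi:\mathcal A\times\mathbb R^k\to\mathbb R^{m\times d}$, affine in the second argument.

For $\theta\in\mathcal H$, define

$$K_\theta(x):=\{y\in\mathcal D:\Phi(x,y)\theta=0\},\qquad \mathrm{ME}_\theta(x):=\min_{y\in K_\theta(x)}r(x,y),\qquad V_\theta:=\max_{x\in\mathcal A}\mathrm{ME}_\theta(x).$$

On round $t$ the agent selects $x_t$. Knowing $x_t$ and the past, nature chooses a distribution on a set $\mathcal O$ whose mean $\bar y_t$ lies in $K_\theta(x_t)$. The agent observes a sample $y_t$ from it. We consider two kinds of feedback.

- **Exact feedback.** Here $\mathcal O=\mathcal D$ and the reward is $r_t=r(x_t,y_t)$. This is the model of [10]. We speak of *finite outcomes* if $\mathcal D=\Delta_k$, $r$ is affine in $y$, and $y_t$ is always a vertex, as in [2].
- **Noisy feedback.** Here $\mathcal O=[-2,2]^k$. The agent is credited $r_t=r(x_t,\bar y_t)$, but sees only $y_t$.

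The regret $\mathrm{ERg}_\theta(N)$ of an agent is the supremum of $NV_\theta-\mathbb E\sum_{t\le N}r_t$ over nature's policies.

We measure residuals in a norm $\|\cdot\|$ on $\mathbb R^m$. It is specified by a compact convex set $\mathcal Q$ of positive semidefinite matrices:

$$\|w\|^2=\max_{Q\in\mathcal Q}w^\top Qw .$$

Every norm has this form: take the convex hull of the matrices $\lambda\lambda^\top$ with $\lambda$ in the dual unit ball. Convenient choices are $\{I\}$ for $\ell_2$, the nonnegative diagonal matrices of trace one for $\ell_\infty$, and $\{Q\succeq0:Q_{ii}\le1\text{ for all }i\}$ for $\ell_1$.

**Assumption 1.** There is $G\ge1$ such that for all $x\in\mathcal A$, $y\in\mathcal O$, $\theta\in\mathcal H$ and $z\in\mathbb R^d$,

$$|\theta|\le1,\qquad\|\Phi(x,y)\theta\|\le1,\qquad\|\Phi(x,y)z\|\le G|z| .$$

This only fixes the scale. The next assumption says that an outcome with a small residual is close to an admissible one.

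**Assumption 2.** There is $L>0$ such that for all $x\in\mathcal A$, $y\in\mathcal D$ and $\theta\in\mathcal H$, some $y'\in K_\theta(x)$ satisfies

$$\max\big(|y'-y|_\infty,\ r(x,y')-r(x,y)\big)\le L\|\Phi(x,y)\theta\| .$$

It implies $\mathrm{ME}_\theta(x)=\min_{y\in\mathcal D}\big(r(x,y)+L\|\Phi(x,y)\theta\|\big)$, so the maximum defining $V_\theta$ is attained.

**Proposition 4.1.** *Every linear imprecise bandit of [10] with $S>0$ can be written in this form, with exact feedback and*

$$d=D_Z,\qquad G=\sqrt{D_Z},\qquad L=2R(1+S^{-1}).$$

This is verified in Appendix E.

### 4.2 Planners

For $P\succeq0$, $Q\in\mathcal Q$ and $m\times d$ matrices $X,X'$, let $\langle X,X'\rangle_{Q,P}:=\operatorname{tr}(X^\top QX'P)$. This is a positive semidefinite symmetric bilinear form, and $\|\cdot\|_{Q,P}$ denotes its seminorm. Observe that

$$\theta\theta^\top\preceq P\quad\Longrightarrow\quad\max_{Q\in\mathcal Q}\|X\|_{Q,P}^2\ge\|X\theta\|^2 .\tag{4.1}$$

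The *score* of an arm is

$$J_P(x):=\min_{y\in\mathcal D}\max_{Q\in\mathcal Q}g(y,Q),\qquad g(y,Q):=r(x,y)+\|\Phi(x,y)\|_{Q,P}^2 .$$

Thus nature may choose any outcome, but pays for contradicting hypotheses in the ellipsoid. The score is nondecreasing in $P$ and is at least $\min r$.

The function $g$ is convex in $y$ and affine in $Q$, so it has a saddle point $(\hat y,Q)$. We call this a *forecast* for $(x,P)$. More generally, $(\hat y,Q)$ is an *$\eta$-forecast* if

$$\max_{Q'}g(\hat y,Q')\le J_P(x)+\eta\qquad\text{and}\qquad\min_yg(y,Q)\ge J_P(x)-\eta.$$

**Definition 4.1.** A *$(\gamma,\varepsilon)$-planner* receives a matrix $P\succeq0$ and returns an arm $x$. For every $\theta\in\mathcal H$ with $\theta\theta^\top\preceq P$, it must satisfy

$$J_{\gamma P}(x)\ge V_\theta-\varepsilon$$

with probability at least $\frac12$.

This problem involves no interaction and no samples. It becomes easier as $\gamma$ or $\varepsilon$ grows. The failure probability can be reduced by repeating the planner and keeping the arm with the best score.

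If $\theta\theta^\top\preceq P$, then (4.1) and Assumption 2 give, for every arm,

$$J_{\gamma P}(x)\ge\mathrm{ME}_\theta(x)+\min_{e\ge0}(\gamma e^2-Le)=\mathrm{ME}_\theta(x)-\frac{L^2}{4\gamma}.\tag{4.2}$$

Hence maximizing $J_{\gamma P}$ is a $(\gamma,L^2/4\gamma)$-planner. We call it the *exact planner*.

### 4.3 Efficiency

A *family* is a set of bandits with finite descriptions, subject to the following conditions, where $n$ is the description length:

- $k,m,d,C,G,L$ are bounded by a polynomial in $n$.
- For a given arm, $\Phi(x,\cdot)$ has rational coefficients computable in polynomial time.
- For a given arm and $P$, an $\eta$-forecast and an $\eta$-approximation of the score are computable in time polynomial in the input length and $\ln(1/\eta)$.

The last condition asks only for convex optimization, and holds under the usual conditions of the ellipsoid method [7]. No assumption is made about optimizing over $\mathcal A$ or $\mathcal H$.

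An algorithm receives the description and $N$. It is *efficient* if it runs in time polynomial in $N$ and its input length. A learner must also output arms of length $\mathrm{poly}(n,N)$, whatever it observes.

**Definition 4.2.** A family is *$\alpha$-learnable* if some efficient learner has $\mathrm{ERg}_\theta(N)\le\mathrm{poly}(n,\ln N)N^\alpha$ for all $\theta\in\mathcal H$. It is *$\alpha$-plannable* if it has an efficient $(\gamma,\varepsilon)$-planner with

$$\max(\gamma,N\varepsilon)\le\mathrm{poly}(n,\ln N)N^\alpha .$$

We describe all reductions with exact forecasts. Appendix F shows that finite precision suffices.

## 5 ILinUCB Algorithm

Our algorithm, *imprecise LinUCB*, maintains a matrix $M\succ0$ for which $\theta^\top M\theta$ is small. After selecting an arm $x$, it computes a forecast $(\hat y,Q)$, observes $y$, and forms

$$U:=Q^{1/2}\Phi(x,\hat y),\qquad Y:=Q^{1/2}\Phi(x,y).$$

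Adding $Y^\top Y$ to $M$ would fail, since noise would make $\theta^\top M\theta$ grow linearly in time. We add instead

$$A:=U^\top Y+Y^\top U-\tfrac12U^\top U .\tag{5.1}$$

This is affine in the observation, so $\theta^\top A\theta$ has nonpositive mean whatever nature does. However, $A$ is indefinite, and the confidence ellipsoid can grow. The forecast is chosen so that *nature can increase the volume of the ellipsoid only by paying the agent a proportional amount of reward*.

To keep $M$ positive definite, we use (5.1) only when the step is small. Its size is measured by an envelope matrix $\Xi$, with an associated constant $b$.

- For exact feedback, $\Xi:=U^\top U+Y^\top Y$ and $b:=2$.
- For noisy feedback, write $\Phi(x,y)=\Phi_0+\sum_{i=1}^k\frac{y_i}{2}\Phi_i$. Then $\Xi:=(k+1)\sum_{i=0}^k\Phi_i^\top Q\Phi_i$ and $b:=(k+1)^2$.

The remaining parameters are

$$\Lambda:=d\ln(1+2bG^2N),\qquad j^*:=\lceil34\Lambda\rceil,\qquad\beta:=1+8\ln N+4bj^*,\qquad\Gamma:=\max(\gamma\beta,34C).$$

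**Algorithm 1 (ILinUCB).** The input is $N$ and a $(\gamma,\varepsilon)$-planner, amplified to failure probability at most $1/N$. Set $M\leftarrow I$ and $j\leftarrow0$. On each round:

1. Obtain $x$ by calling the planner on $\beta M^{-1}$.
2. Compute a forecast $(\hat y,Q)$ for $(x,\Gamma M^{-1})$.
3. Select $x$, observe $y$, and form $A$ and $\Xi$.
4. If $\operatorname{tr}(M^{-1}\Xi)\le\frac1{16}$, the round is *quiet*: set $M\leftarrow M+A$. Otherwise it is a *surprise*: set $M\leftarrow M+\Xi$ and $j\leftarrow j+1$.
5. If $j=j^*$, begin a new *cycle*: set $M\leftarrow I$ and $j\leftarrow0$.

## 6 Upper Regret Bounds for ILinUCB

### 6.1 General Case

**Theorem 6.1.** *Under either kind of feedback, ILinUCB with a $(\gamma,\varepsilon)$-planner satisfies, for all $\theta\in\mathcal H$,*

$$\mathrm{ERg}_\theta(N)\le N\varepsilon+\Gamma\Lambda+2C=N\varepsilon+O(\gamma b\Lambda^2+C\Lambda).$$

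*In particular, with exact feedback, the exact planner and $\gamma:=L\sqrt N/\Lambda$,*

$$\mathrm{ERg}_\theta(N)=O\big((L\sqrt N+C)\,d\ln(2GN)\big).$$

*The last bound also holds if nature offers a nonempty compact set $\mathcal A_t\subseteq\mathcal A$ before each round, the planner maximizes over $\mathcal A_t$, and the benchmark is $\sum_t\max_{x\in\mathcal A_t}\mathrm{ME}_\theta(x)$.*

Appendix A contains the proof. By Proposition 4.1, the second bound reads

$$O\big((RS^{-1}\sqrt N+C)\,D_Z\ln(2D_ZN)\big)$$

in the parameters of [10]. So the reduction improves on the bounds of [10] and [2], and does not depend on $D_W$. Its dependence on $D_Z$ and $N$ is optimal up to the logarithm, by the lower bound of [5].

### 6.2 Reinforcement Learning

A *linear imprecise MDP* has a finite state set $\mathcal S$, a finite action set, known rewards $r(s,a)\in[0,1]$, and episodes of length $H$. Let $\mathcal D$ be the simplex on $\mathcal S$, whose vertices we identify with the states. Let $\Phi(s,a,y)$ and $\mathcal H$ satisfy Assumption 1, with the pairs $(s,a)$ as arms and $\mathcal O=\mathcal D$. In place of Assumption 2, we require every $y\in\mathcal D$ to be within $\ell_1$ distance $L\|\Phi(s,a,y)\theta\|$ of $K_\theta(s,a)$. The proof of Proposition 4.1 again gives $L=2R(1+S^{-1})$.

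Nature chooses the initial state of each episode. At every step it chooses the distribution of the next state from $K_\theta(s,a)$, knowing the whole past. The maximin values are $V^\theta_{H+1}:=0$ and

$$V_h^\theta(s):=\max_a\min_{y\in K_\theta(s,a)}\big(r(s,a)+y^\top V^\theta_{h+1}\big).$$

The regret of an episode is $V_1^\theta$ at its initial state minus the reward collected.

**Theorem 6.2.** *There is a deterministic algorithm whose expected regret over $N$ episodes of a linear imprecise MDP is*

$$O\big((LH^2\sqrt N+H)\,d\ln(2GHN)\big).$$

*In each episode it computes one forecast per step, state and action, and performs one update of $M$. In particular, for the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, it runs in time polynomial in $N$, $H$ and the size of the tables specifying $\Phi$ and $r$.*

Appendix B contains the proof.

**Example 6.1.** Suppose the constraints fix the entire transition distribution, $y=\sum_i\theta_ip_i(s,a)$. This is a linear mixture MDP, and with the $\ell_1$ norm we have $L=O(1)$. Theorem 6.2 then gives the bound $\tilde O(dH^2\sqrt N)$ of [3]. The theorem also allows the model to fix only some moments or conditional probabilities of the next state, leaving the rest to an adversary whose choices are never observed.

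## 7 Computational Lower Bounds

### 7.1 Necessity of Planning

We call a bandit with exact feedback *regular* if it has finite outcomes or satisfies the following interior condition. For some $\sigma>0$, every $K_\theta(x)$ contains a point whose $\ell_\infty$ ball of radius $\sigma$, taken in the affine hull of $\mathcal D$, lies in $\mathcal D$. In a regular family we require $1/\sigma\le\mathrm{poly}(n)$.

Put $L_1:=kL$ for noisy feedback or finite outcomes, and $L_1:=(C+1)L/\sigma$ under the interior condition.

**Theorem 7.1.** *Suppose a learner has $\mathrm{ERg}_\theta(N)\le\rho$ for all $\theta\in\mathcal H$, where $\rho\ge\sqrt N$. Then one simulated run of the learner, together with $N$ forecasts, gives a $(\gamma,8\rho/N)$-planner, where*

$$\gamma=\begin{cases}16L_1^2\rho&\text{for noisy feedback,}\\ 32L_1^2N\rho&\text{for a regular bandit with exact feedback.}\end{cases}$$

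Appendix C contains the proof. The two reductions together give our main result.

**Theorem 7.2.** *Let $\alpha\in[\frac12,1)$.*

1. *Under noisy feedback, a family is $\alpha$-learnable if and only if it is $\alpha$-plannable.*
2. *Under exact feedback, every $\alpha$-plannable family is $\alpha$-learnable, and every regular $\alpha$-learnable family is $\frac{1+\alpha}2$-plannable. Hence a regular family is learnable with some exponent below $1$ if and only if it is plannable with some exponent below $1$.*

*Proof.* Theorem 6.1 turns planners into learners. Theorem 7.1 gives the converse in part 1. For part 2, apply Theorem 7.1 with horizon $\lceil\sqrt N\rceil$. Then both $\gamma$ and $N\varepsilon$ are at most $\mathrm{poly}(n,\ln N)N^{(1+\alpha)/2}$. ∎

### 7.2 Every Exponent Occurs

One might hope that any efficient learner can be improved to an efficient learner with exponent $\frac12$. This is false under a standard worst-case assumption.

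**Theorem 7.3.** *For every rational $\alpha\in(\frac12,1]$, there is a family with the following properties under both kinds of feedback.*

1. *Given the hypothesis, an optimal arm is found by linear programming.*
2. *With unlimited computation, regret $\mathrm{poly}(n,\ln N)\sqrt N$ is attainable.*
3. *An efficient learner attains regret $O(nN^\alpha)$.*
4. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the family is not $\alpha'$-learnable for any $\alpha'<\alpha$.*

Appendix D contains the proof. For $\alpha=1$, the family is Example 3.1. For $\alpha<1$, the agent may also pay for noisy information about the payoff matrix. An unbounded agent can do without this information, but an efficient agent has to buy it. For $\alpha=\frac23$, the information is simply a scaled, noisy copy of the matrix.

## 8 Special Cases

If polynomially many arms are available on each round, the exact planner is efficient, since it only has to evaluate their scores. This covers Example 3.2 with an explicit list of treatments. The next result concerns continuous arm sets.

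**Proposition 8.1.** *Consider a family with the $\ell_2$ norm, in which the coefficients of $\Phi$ and $r$ are polynomially bounded. It is $\frac12$-plannable, and hence $\frac12$-learnable, in each of these cases.*

1. *The dimensions $k$ and $m$ are constant, $\mathcal A$ is a polytope in a unit cube given by linear inequalities, and $\Phi$ and $r$ are affine in $x$ and in $y$ separately.*
2. *$\mathcal A$ and $\mathcal D$ are Euclidean unit balls, $\Phi$ is jointly affine in $(x,y)$, and $r$ is a quadratic polynomial in $(x,y)$ that is convex in $y$.*

Case 1 allows arms and hypotheses of any dimension, and constraints whose direction depends on the arm. Case 2 is the geometry of [11], with quadratic rewards allowed. Appendix E contains the proof.

## 9 Summary

We reduced the computational study of linear imprecise bandits to a static optimization problem. Under noisy feedback, the reduction preserves the regret exponent in both directions. The efficient exponent can be any rational number in $(\frac12,1]$, although $\frac12$ is always attainable statistically. The same algorithm gives efficient reinforcement learning with bounds in terms of dimension. Several questions remain:

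- Under exact feedback, our converse needs regularity and loses in the exponent. A penalty sensitive to variance might give a sharp statement.
- The regret in Theorem 6.2 is independent of the number of states, but the running time is not. Which succinctly described MDPs admit efficient planners?
- The update (5.1) relies on the constraints being equations. We have no comparable result for credal sets defined by unknown inequalities.

## A Main Upper Bound

Let $M_t$ be the matrix at the start of round $t$, and put

$$\ell_t:=\operatorname{tr}\big(M_t^{-1}(2U_t^\top Y_t-U_t^\top U_t)\big).$$

The argument has three steps:

- The reward falls short of the score by at most $\Gamma\ell_t$ (Lemma A.1).
- On quiet rounds, $\ell_t$ is at most the increase of $\ln\det M$. This bounds the total shortfall, including the cost of surprises (Lemma A.3).
- The ellipsoid contains the true hypothesis with high probability, so the score is nearly $V_\theta$ or better (Lemma A.4).

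We begin with the first-order optimality of the forecast.

**Lemma A.1.** *Let $(\hat y,Q)$ be an $\eta$-forecast for $(x,P)$, and let $y\in\mathcal D$. Write $\hat\Phi=\Phi(x,\hat y)$ and $\Phi=\Phi(x,y)$. For every $\tau\in(0,1]$,*

$$r(x,y)+2\langle\hat\Phi,\Phi\rangle_{Q,P}-\|\hat\Phi\|_{Q,P}^2\ \ge\ J_P(x)-\frac{2\eta}\tau-\tau\|\Phi-\hat\Phi\|_{Q,P}^2 .$$

*For an exact forecast, the left side is at least $J_P(x)$.*

*Proof.* Denote the left side by $f$. Since $r$ is convex and $\Phi$ is affine in $y$,

$$J_P(x)-\eta\le g\big((1-\tau)\hat y+\tau y,Q\big)\le(1-\tau)g(\hat y,Q)+\tau f+\tau^2\|\Phi-\hat\Phi\|_{Q,P}^2 .$$

Use $g(\hat y,Q)\le J_P(x)+\eta$ and divide by $\tau$. For $\eta=0$, let $\tau\to0$. ∎

The next lemma lists the only properties of the updates that Lemmas A.3 and A.4 use.

**Lemma A.2.** *On every round, for the true hypothesis $\theta$,*

$$U^\top U\preceq\Xi,\qquad Y^\top Y\preceq\Xi,\qquad\Xi\preceq bG^2I,\qquad\theta^\top\Xi\theta\le b,\tag{A.1}$$

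$$\mathbb E\big[\exp(\theta^\top A\theta/4)\mid\text{past}\big]\le1 .\tag{A.2}$$

*Proof.* For exact feedback, (A.1) follows from Assumption 1 and $|Q^{1/2}w|\le\|w\|$.

For noisy feedback, $\Phi(x,y)$ is a combination of $\Phi_0,\dots,\Phi_k$ with coefficients in $[-1,1]$. Cauchy–Schwarz gives the first two inequalities. Also $\Phi_0=\Phi(x,0)$ and $\Phi_i=\frac12(\Phi(x,2e_i)-\Phi(x,-2e_i))$, where $e_i$ is a standard basis vector. Hence $\|\Phi_iz\|\le G|z|$ and $\|\Phi_i\theta\|\le1$, which gives the other two.

For (A.2), condition on everything before the draw of $y$. Then $a:=|U\theta|$ is fixed, $Y\theta$ has mean zero, and $|Y\theta|\le1$. So $X:=(U\theta)^\top Y\theta$ has mean zero and $|X|\le a$. Hoeffding's lemma gives $\mathbb Ee^{X/2}\le e^{a^2/8}$. Finally, $\theta^\top A\theta/4=X/2-a^2/8$. ∎

We now bound the potential. The bound holds for every sequence of observations and any number of cycles.

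**Lemma A.3.** *All the matrices $M_t$ are positive definite, and*

$$\sum_{t\ \mathrm{quiet}}\ell_t+\frac1{34}\#\{\text{surprises}\}\le\Lambda .$$

*Proof.* Suppose $M=M_t\succ0$ and the round is quiet. Let $u:=\|UM^{-1/2}\|_F$ and $v:=\|YM^{-1/2}\|_F$. By (A.1), $u,v\le\frac14$. The matrix $B:=M^{-1/2}AM^{-1/2}$ satisfies

$$\|B\|_F\le2uv+\tfrac12u^2\le\tfrac58u<\tfrac12,\qquad\operatorname{tr}B=\ell_t+\tfrac12u^2 .$$

In particular, $M+A\succeq M/2\succ0$. Apply the inequality $\ln(1+\lambda)\ge\lambda-\lambda^2$, valid for $|\lambda|\le\frac12$, to the eigenvalues of $B$. This gives

$$\ln\frac{\det(M+A)}{\det M}\ge\operatorname{tr}B-\|B\|_F^2\ge\ell_t+\Big(\frac12-\frac{25}{64}\Big)u^2\ge\ell_t .$$

On a surprise, $M+\Xi\succ0$ and

$$\ln\frac{\det(M+\Xi)}{\det M}\ge\ln\big(1+\operatorname{tr}(M^{-1}\Xi)\big)\ge\ln\frac{17}{16}\ge\frac1{17}.$$

Since $A\preceq U^\top U+Y^\top Y\preceq2\Xi$, we always have $M\preceq(1+2bG^2N)I$, and so $\ln\det M\le\Lambda$. Each cycle starts with $\ln\det M=0$. For a cycle with $j$ surprises, telescoping therefore gives

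$$\sum_{t\ \text{quiet in the cycle}}\ell_t+\frac j{34}\le\Lambda-\frac j{34}.$$

The right side is nonpositive for a completed cycle, because then $j=j^*\ge34\Lambda$. It is at most $\Lambda$ for the last cycle. Summing over cycles proves the claim. ∎

It remains to check that the ellipsoid is a confidence set.

**Lemma A.4.** *For each $t\le N$, $\Pr[\theta^\top M_t\theta>\beta]\le1/N$.*

*Proof.* By (A.1), $\theta^\top A\theta\ge-2b-b/2$, so $\theta^\top(\Xi-A)\theta\le4b$. If the current cycle began on round $t_0$, it follows that

$$\theta^\top M_t\theta\le1+\sum_{i=t_0}^{t-1}\theta^\top A_i\theta+4bj^* ,$$

where the sum includes the surprises. For any fixed starting index, (A.2) and Markov's inequality show that such a sum exceeds $8\ln N$ with probability at most $N^{-2}$. Take a union bound over the at most $N$ starting indices. ∎

*Proof of Theorem 6.1.* Let $J_t:=J_{\Gamma M_t^{-1}}(x_t)$, and let $F_t$ be the event $J_t<V_\theta-\varepsilon$. Since $\Gamma\ge\gamma\beta$, this event requires that $\theta^\top M_t\theta>\beta$ or that the planner fails. Thus $\Pr[F_t]\le2/N$. Since $J_t\ge\min r$, we have $V_\theta-J_t\le\varepsilon+C\mathbf 1_{F_t}$.

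Consider exact feedback. On a quiet round, Lemma A.1 gives $r_t\ge J_t-\Gamma\ell_t$. On a surprise, $V_\theta-r_t\le C\le\Gamma/34$. Hence

$$V_\theta-r_t\le\varepsilon+C\mathbf 1_{F_t}+\Gamma\Big(\ell_t\mathbf 1_{\rm quiet}+\tfrac1{34}\mathbf 1_{\rm surprise}\Big).\tag{A.3}$$

For noisy feedback, apply Lemma A.1 at $\bar y_t$. Since $\ell_t$ is affine in $y_t$, this gives (A.3) with $\ell_t$ replaced by its mean over the draw of $y_t$. Here $\Xi_t$ does not depend on $y_t$, so quietness is decided before that draw. Therefore (A.3) holds in expectation.

Summing over $t$ and applying Lemma A.3 gives $N\varepsilon+2C+\Gamma\Lambda$. The second form of the bound follows from $\beta=O(b\Lambda)$.

For the exact planner, substitute $\varepsilon=L^2/4\gamma$ and $b=2$. Inequality (4.2) holds arm by arm, so the proof is unchanged when $V_\theta$ is replaced by $\max_{x\in\mathcal A_t}\mathrm{ME}_\theta(x)$. ∎

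## B Upper Bound for Reinforcement Learning

We treat each episode as one round of ILinUCB, and plan by backward induction.

*Proof of Theorem 6.2.* Use the parameters of Section 5 with $b:=2H$ and $C:=H$. At the start of an episode, put $P:=\Gamma M^{-1}$ and $W_{H+1}:=0$, and compute

$$W_h(s):=\max_a\min_{y\in\mathcal D}\max_{Q\in\mathcal Q}\Big(r(s,a)+y^\top W_{h+1}+\|\Phi(s,a,y)\|_{Q,P}^2\Big).$$

At step $h$, play a maximizing action $a_h$, and let $(\hat y_h,Q_h)$ be the saddle point for $(s_h,a_h)$. After the episode, form $U$ and $Y$ by stacking vertically the blocks

$$U^{(h)}:=Q_h^{1/2}\Phi(s_h,a_h,\hat y_h),\qquad Y^{(h)}:=Q_h^{1/2}\Phi(s_h,a_h,s_{h+1}).$$

Define $A$ by (5.1), put $\Xi:=U^\top U+Y^\top Y$, and carry out steps 4 and 5 of Algorithm 1.

Both $A$ and $\Xi$ are sums of $H$ one-step terms. Hence (A.1) holds with $b=2H$. Applying the one-step form of (A.2) successively for $h=H,\dots,1$ gives (A.2) for the episode. So Lemmas A.3 and A.4 apply.

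Suppose $\theta^\top M\theta\le\beta$. Fix $s,a,y$ and write $e:=\|\Phi(s,a,y)\theta\|$. By (4.1), the penalty, maximized over $Q$, is at least $\gamma e^2$. Since $0\le V^\theta_{h+1}\le H$,

$$y^\top V_{h+1}^\theta\ge\min_{y'\in K_\theta(s,a)}y'^\top V_{h+1}^\theta-HLe .$$

Backward induction gives $W_h\ge V_h^\theta-(H+1-h)H^2L^2/4\gamma$. Thus $W_1\ge V_1^\theta-\varepsilon$ for $\varepsilon:=H^3L^2/4\gamma$. Even when $\theta^\top M\theta>\beta$, we have $W_1\ge0\ge V_1^\theta-H$.

Next, apply Lemma A.1 to the reward $y\mapsto r(s_h,a_h)+y^\top W_{h+1}$ at the vertex $y=s_{h+1}$:

$$r(s_h,a_h)+W_{h+1}(s_{h+1})\ge W_h(s_h)-\Gamma\operatorname{tr}\Big(M^{-1}\big(2U^{(h)\top}Y^{(h)}-U^{(h)\top}U^{(h)}\big)\Big).$$

Summing over $h$ shows that the reward of episode $t$ is at least $W_1(s_1)-\Gamma\ell_t$. So (A.3) holds for episodes, and the expected regret is at most

$$\frac{NH^3L^2}{4\gamma}+O(\gamma H\Lambda^2+H\Lambda).$$

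Choose $\gamma:=HL\sqrt N/\Lambda$. ∎

## C From Learners to Planners

The planner simulates the learner and answers each arm with its forecast. These answers need not obey any hypothesis. However, as long as the learner selects only arms with low scores, a legal nature policy can imitate them. The next lemma bounds the cost of imitation.

**Lemma C.1.** *In each case of Theorem 7.1, there are efficiently samplable distributions $(\pi_y)_{y\in\mathcal D}$, independent of $\theta$, with the following property. Let $e:=\|\Phi(x,y)\theta\|$. Under $\theta$, nature has a legal response $\pi'$ to $x$ whose expected reward is at most $r(x,y)+L_1e$, and which satisfies*

$$\mathrm{KL}(\pi'\|\pi_y)\le L_1^2e^2\ \text{ (noisy feedback)},\qquad\mathrm{TV}(\pi',\pi_y)\le L_1e\ \text{ (exact feedback)}.$$

*Proof.* Take $y'$ from Assumption 2.

For noisy feedback, let $\pi_y$ have independent coordinates in $\{-2,2\}$ with mean $y$, and let $\pi':=\pi_{y'}$. The Bernoulli parameters $\frac12+\frac{y_i}4$ lie in $[\frac14,\frac34]$. Bounding $\mathrm{KL}$ by $\chi^2$ in each coordinate gives $\mathrm{KL}(\pi'\|\pi_y)\le\frac13|y-y'|^2\le kL^2e^2$.

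For finite outcomes, let $\pi_y$ be the distribution on vertices with mean $y$, and let $\pi':=\pi_{y'}$. Their total variation distance is $\frac12|y-y'|_1\le kLe$. In both of these cases the expected reward is $r(x,y')\le r(x,y)+Le$.

Under the interior condition, let $\pi_y$ be the point mass at $y$. If $e=0$, take $\pi':=\pi_y$. Otherwise, let $y_0\in K_\theta(x)$ be the interior point, and set

$$p:=\min(1,Le/\sigma),\qquad z:=y_0+\frac{1-p}p(y'-y).$$

Then $|z-y_0|_\infty\le\sigma$, so $z\in\mathcal D$. Let $\pi'$ return $z$ with probability $p$, and $y$ otherwise. Its mean is $py_0+(1-p)y'\in K_\theta(x)$. The total variation distance is at most $p$, and the expected reward is at most $r(x,y)+pC$. ∎

*Proof of Theorem 7.1.* Given $P$, run the learner for $N$ rounds. When it selects $x$, compute a forecast for $(x,\gamma P)$, with outcome $\hat y(x)$, and answer with a sample from $\pi_{\hat y(x)}$. Return the selected arm with the largest score $J_{\gamma P}$.

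Fix $\theta\in\mathcal H$ with $\theta\theta^\top\preceq P$, and put $\varepsilon:=8\rho/N$. Call an arm *bad* if $J_{\gamma P}(x)<V_\theta-\varepsilon$. Let $\mathcal E$ be the event that all $N$ selected arms are bad. We must show that $\mathcal E$ has probability at most $\frac12$ in the simulation.

Define a legal nature policy $\nu$ as follows. On a bad arm, it uses the response $\pi'$ of Lemma C.1 for $y=\hat y(x)$. On any other arm, it uses a response with expected reward $\mathrm{ME}_\theta(x)\le V_\theta$.

Let $x$ be bad and $e(x):=\|\Phi(x,\hat y(x))\theta\|$. By (4.1), $r(x,\hat y(x))+\gamma e(x)^2\le J_{\gamma P}(x)$. So the expected regret of such a round under $\nu$ is at least

$$\varepsilon+\gamma e(x)^2-L_1e(x)\ \ge\ \varepsilon+\frac\gamma2e(x)^2-\frac{L_1^2}{2\gamma}\ \ge\ \frac{\varepsilon+\gamma e(x)^2}2 .$$

The last step uses $L_1^2/\gamma\le1/(16\rho)\le\varepsilon$, which holds because $\rho^2\ge N$. The other rounds have nonnegative expected regret. The learner's guarantee therefore implies

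$$\Pr_\nu[\mathcal E]\le\frac{2\rho}{N\varepsilon}=\frac14,\qquad\mathbb E_\nu\sum_{t:\,x_t\text{ bad}}e(x_t)^2\le\frac{2\rho}\gamma .$$

Let $\nu_0$ answer bad arms as the simulation does, and other arms as $\nu$ does. Then $\mathcal E$ has the same probability under $\nu_0$ as in the simulation. We compare the laws of the history under $\nu$ and $\nu_0$.

For noisy feedback, the chain rule bounds their divergence by $2L_1^2\rho/\gamma=\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

For exact feedback, couple the two processes round by round. By Cauchy–Schwarz, they separate with probability at most

$$L_1\,\mathbb E_\nu\sum_{t:\,x_t\text{ bad}}e(x_t)\le L_1\sqrt{2N\rho/\gamma}=\tfrac14 .$$

In both cases, $\Pr_{\nu_0}[\mathcal E]\le\frac12$. ∎

## D The Hierarchy of Exponents

We use the following theorem from [13].

**Theorem D.1 (Motzkin–Straus).** *If a graph on $n$ vertices has adjacency matrix $E$ and clique number $\omega$, then $\max_{x\in\Delta_n}x^\top Ex=1-1/\omega$.*

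The next lemma hides the maximizer in the antisymmetric part of a game.

**Lemma D.1.** *For such a graph, let $v:=1-1/\omega$. There is a matrix $T_0$ with entries in $[-2,2]$ such that $x^\top T_0x=x^\top Ex$ for all $x$, and*

$$\max_{x\in\Delta_n}\min_{w\in\Delta_n}x^\top T_0w=v.$$

*Proof.* Let $x^*$ attain the maximum in Theorem D.1. Put $c:=Ex^*\in[0,1]^n$ and $T_0:=E+c\mathbf 1^\top-\mathbf 1c^\top$. The added matrix is antisymmetric, so the quadratic form is unchanged. The answer $w=x$ shows that the value of the game is at most $v$. Conversely, for every $w\in\Delta_n$,

$$x^{*\top}T_0w=c^\top w+v-c^\top w=v .\qquad∎$$

*Proof of Theorem 7.3.* First let $\alpha<1$. Since $\frac1{2(1-\alpha)}>1$, we can choose an integer $q\ge2$ and a rational $p\ge1$ with

$$p+\frac1q=\frac1{2(1-\alpha)} .\tag{D.1}$$

For a matrix $T$, let $T^{[p]}$ have entries $\operatorname{sgn}(T_{ij})|T_{ij}|^p$.

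**The family.** There is one bandit for each $n$, described in unary. Its arms, outcomes and reward are

$$(x,s)\in\Delta_n\times[0,1],\qquad(w,u,Z)\in\Delta_n\times[-1,1]\times[-1,1]^{n\times n},\qquad r:=u-s^q .$$

Each $T\in[-1,1]^{n\times n}$ defines a hypothesis, whose constraints on the expected outcome are

$$u=x^\top Tw,\qquad Z=sT^{[p]} .$$

The residuals are affine in the outcome and linear in $\theta:=(1,T,T^{[p]})/2n$. Divide them by $4n$ and use the $\ell_\infty$ norm. Then Assumption 1 holds with $G=\mathrm{poly}(n)$ under both kinds of feedback. Assumption 2 holds with $L=4n$: keep $w$, and replace $u$ and $Z$ by their required values.

**Parts 1 and 2.** An optimal arm consists of a maximin strategy of $T$ together with $s=0$, and $V_\theta$ is the value of the game. This proves part 1. Part 2 is Theorem 6.1 with the exact planner and $\gamma=\sqrt N$.

**Part 3.** Use a fixed rational $s$ with $\frac12N^{\alpha-1}\le s^q\le N^{\alpha-1}$. After $t$ rounds, the average of $Z/s$ estimates each entry of $T^{[p]}$ with mean squared error at most $4/(s^2t)$. The expected largest error is therefore at most $2n/(s\sqrt t)$.

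Apply $f(z):=\operatorname{sgn}(z)|z|^{1/p}$ entrywise to get an estimate $\hat T$. Since $|f(z)-f(z')|\le2|z-z'|^{1/p}$, Jensen's inequality gives

$$\mathbb E\max_{i,j}|\hat T_{ij}-T_{ij}|\le2\Big(\frac{2n}{s\sqrt t}\Big)^{1/p}.$$

On the next round, play a maximin strategy of $\hat T$, with its entries rounded to accuracy $1/N$. The expected loss is at most twice the estimation error, plus $s^q+2/N$. Summing over $t$, the regret is

$$O\big(Ns^q+nN(s\sqrt N)^{-1/p}+1\big).$$

By (D.1), $s\sqrt N=\Theta(N^{p(1-\alpha)})$, so this is $O(nN^\alpha)$.

**Part 4.** Suppose an efficient learner has regret at most $\rho:=\lceil\mathrm{poly}(n)N^{\alpha'}\rceil$ with $\alpha'<\alpha$. Logarithmic factors can be absorbed by increasing $\alpha'$ slightly. We use the learner to compute the clique number of a given graph. Set

$$\lambda:=8n^2\rho/N,$$

where $N=\mathrm{poly}(n)$ is chosen below and is large enough that $\lambda\le\frac12$.

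Consider the hypothesis $T:=\lambda T_0$. Let nature answer $(x,s)$ with $w=x$, $u=\lambda x^\top Ex$, and independent signs $Z_{ij}\in\{-1,1\}$ with means $sT_{ij}^{[p]}$. By Lemma D.1 this is legal, and the regret of round $t$ is

$$\lambda(v-x_t^\top Ex_t)+s_t^q .$$

Both terms are nonnegative. Hence $\mathbb E\sum_ts_t^q\le\rho$. By Markov's inequality, with probability at least $\frac78$ some round has $x_t^\top Ex_t>v-n^{-2}$. Consecutive possible values of $1-1/\omega$ differ by more than $n^{-2}$. On this event, therefore,

$$\omega=\Big\lceil\big(1-\max_tx_t^\top Ex_t\big)^{-1}\Big\rceil .\tag{D.2}$$

We can compute $w$ and $u$ from the graph, but the law of $Z$ depends on $x^*$. So we simulate the learner with uniformly random signs in place of $Z$. A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign. By the chain rule, Jensen's inequality and (D.1), the divergence of the true history from the simulated one is at most

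$$n^2(2\lambda)^{2p}\,\mathbb E\sum_ts_t^2\ \le\ n^2(2\lambda)^{2p}N(\rho/N)^{2/q}\ \le\ n^2N(2\lambda)^{1/(1-\alpha)} .$$

The right side is at most $\mathrm{poly}(n)\,N^{1-(1-\alpha')/(1-\alpha)}$, and the exponent of $N$ is negative. So some $N=\mathrm{poly}(n)$ makes it at most $\frac1{32}$. By Pinsker's inequality, (D.2) then holds in the simulation with probability at least $\frac78-\frac18=\frac34$. This places the clique problem in $\mathsf{BPP}$.

For $\alpha=1$, delete $s$ and $Z$. Parts 1 and 2 are unchanged, part 3 is trivial, and the simulation in part 4 is exact. ∎

## E Parameters and Special Cases

We first recall the definitions of [10]. The outcome set lies in a hyperplane $\mu^{-1}(1)$ of a space $\mathcal Y$, whose unit ball is the absolutely convex hull of $\mathcal D$. The reward is convex and $1$-Lipschitz in the outcome. The constraints are $F(x,\theta,y)=0$, with $F$ bilinear in $(\theta,y)$, and they always have a solution in $\mathcal D$. Residuals and parameters carry the norms

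$$\|w\|:=\max_{x,\theta}\min\{\|y\|_{\mathcal Y}:F(x,\theta,y)=w\},\qquad\|z\|_{\mathcal Z}:=\max_{x,\ \|y\|_{\mathcal Y}\le1}\|F(x,z,y)\| .$$

Then $R:=\max_{\theta\in\mathcal H}\|\theta\|_{\mathcal Z}$. The number $S\le1$ has the property that every solution $p\in\mu^{-1}(1)$ of the constraints satisfies $\operatorname{dist}(p,\mathcal D)\ge S\operatorname{dist}(p,K_\theta(x))$.

*Proof of Proposition 4.1.* Choose affine coordinates on $\mu^{-1}(1)$ in which $\mathcal D\subseteq[-1,1]^k$. Each coordinate extends to a linear functional on $\mathcal Y$ of norm at most $1$, so $|y-y'|_\infty\le\|y-y'\|_{\mathcal Y}$. By John's theorem, the parameter space has coordinates with $R|z|\le\|z\|_{\mathcal Z}\le R\sqrt d\,|z|$. Put $\Phi(x,y)z:=F(x,z,y)/R$. Assumption 1 follows.

Let $y\in\mathcal D$ and $w:=F(x,\theta,y)$. Choose $v$ with $F(x,\theta,v)=w$ and $\|v\|_{\mathcal Y}\le\|w\|$, and choose any $y_0\in K_\theta(x)$. The point $p:=y-v+\mu(v)y_0$ lies in $\mu^{-1}(1)$, solves the constraints, and satisfies $\|p-y\|_{\mathcal Y}\le2\|w\|$. Hence

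$$\operatorname{dist}(y,K_\theta(x))\le2(1+S^{-1})\|w\|=2R(1+S^{-1})\|\Phi(x,y)\theta\| .$$

Since $r$ is $1$-Lipschitz, Assumption 2 follows. For a simplex, $\|\cdot\|_{\mathcal Y}$ is the $\ell_1$ norm, which gives the form used in Section 6.2. ∎

We now construct the planners of Section 8. In the first case, a random sketch reduces the search over arms to a constant number of dimensions.

*Proof of Proposition 8.1.* Put $\gamma:=\lceil\sqrt N\rceil$ and $P':=2P(I+P)^{-1}$. Then $P'\preceq2P$ and $P'\preceq2I$. Fix $\theta\in\mathcal H$ with $\theta\theta^\top\preceq P$, and an optimal arm $x^*$ for it. Taking inverses on the range of $P$, we have $\theta^\top P'^{-1}\theta=\frac12(\theta^\top P^{-1}\theta+|\theta|^2)\le1$. So (4.2) gives

$$J_{\gamma P'}(x^*)\ge V_\theta-L^2/4\gamma .$$

**Case 1.** Write $P'=BB^\top$ with $B$ square. Let $q:=m(k+1)$ and $s:=8(q^2+q)$. Draw $\xi_1,\dots,\xi_s$ independently and uniformly from $\{-1,1\}^d$, and put

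$$\tilde P:=\frac2s\sum_{i\le s}B\xi_i\xi_i^\top B^\top\preceq4dP .$$

The rows of the matrices $\Phi(x^*,y)B$, over all $y$, span a subspace of dimension at most $q$. Let $\Pi$ be its orthogonal projector. For a random sign vector $\xi$,

$$\mathbb E\|\Pi(\xi\xi^\top-I)\Pi\|_F^2=\mathbb E(\xi^\top\Pi\xi)^2-\operatorname{tr}\Pi\le q^2+q .$$

By independence and Markov's inequality, $\frac2s\sum_i\Pi\xi_i\xi_i^\top\Pi\succeq\Pi$ with probability at least $\frac12$. On this event, $J_{\gamma\tilde P}(x^*)\ge J_{\gamma P'}(x^*)$.

The score $J_{\gamma\tilde P}(x)$ depends on $x$ only through the coefficients of the affine maps $y\mapsto r(x,y)$ and $y\mapsto\Phi(x,y)B\xi_i$. There are $(k+1)(1+sm)$ such coefficients, which is a constant number. Each is affine in $x$ and polynomially bounded, and the score is a Lipschitz function of them with a polynomial constant.

Partition their range into polynomially many boxes, on each of which the score varies by at most $1/N$. For each box, use linear programming to find an arm that maps into it, if there is one. Return the best of these arms. Since $J_{4d\gamma P}\ge J_{\gamma\tilde P}$, this is a $(4d\gamma,\ L^2/4\gamma+O(1/N))$-planner.

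**Case 2.** The function $f(x,y):=r(x,y)+\gamma\|\Phi(x,y)\|_{I,P'}^2$ is a quadratic polynomial with polynomially bounded coefficients, and it is convex in $y$. Lagrangian duality gives

$$J_{\gamma P'}(x)=\sup_{\lambda>0}h(x,\lambda),\qquad h(x,\lambda):=\min_{y\in\mathbb R^k}\big(f(x,y)+\lambda(|y|^2-1)\big).$$

We have $h(x,\lambda)\le f(x,0)-\lambda$, and $h(x,\lambda+\tau)\ge h(x,\lambda)-\tau$ for $\tau\ge0$. So restricting $\lambda$ to polynomially many positive multiples of $1/N$ loses at most $1/N$.

For each such $\lambda$, $h(\cdot,\lambda)$ is an explicit quadratic polynomial. A quadratic polynomial can be maximized over a Euclidean ball to accuracy $\eta$ in time polynomial in the input length and $\ln(1/\eta)$ [4]. Taking the best result gives a $(2\gamma,\ L^2/4\gamma+O(1/N))$-planner. ∎

## F Finite Precision

**Approximate forecasts.** Lemmas A.2–A.4 hold for any $\hat y\in\mathcal D$ and $Q\in\mathcal Q$ chosen before the observation. Lemma A.1 is used only on quiet rounds, where $\|\Phi-\hat\Phi\|^2_{Q,\Gamma M^{-1}}\le\Gamma/4$. Take $\tau:=1/(N(\Gamma+1))$ and $\eta\le\tau/N$. Then $\eta$-forecasts and $\eta$-approximate scores add $O(1)$ to the regret.

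In Theorem 6.2, divide $\tau$ by $H$ and $\eta$ by $H^2$, and round the values $W_h$ to accuracy $\eta$. The errors add over the steps, and their total is again $O(1)$.

**Bit lengths.** Within a cycle, $M_{t+1}\succeq M_t/2$, so $M_t^{-1}\preceq2^NI$. Before passing a matrix $P$ to a subroutine, round it to a matrix $P^+$ on a fixed binary grid, with $P\preceq P^+\preceq P+\eta'I$. This preserves $\theta\theta^\top\preceq P$ and changes $\|\Phi\|_{Q,P}^2$ by at most $\eta'dG^2$, so an inverse-polynomial $\eta'$ suffices.

The inputs and outputs of all subroutines then have length $\mathrm{poly}(n,N)$, uniformly over the rounds. The matrices $A$ and $\Xi$ involve $Q$ but not its square root, so $M$ can be maintained exactly in rational arithmetic.

**Planners.** In Theorem 7.1, use $\eta$-forecasts and call an arm bad if its score is below $V_\theta-\varepsilon-\eta$. The proof is otherwise unchanged, and comparing approximate scores gives a $(\gamma,\varepsilon+3\eta)$-planner. Sampling errors can be made exponentially small, and one repetition restores success probability $\frac12$. In Proposition 8.1, computing $B$ to inverse-polynomial accuracy changes every score by $O(1/N)$.
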